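# Accelerated alternating minimization for entropic optimal transport at the optimal linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupitsa observed that accelerated alternating minimization is faster on the entropic optimal transport dual than its theory predicts, and suggested hidden strong convexity as the cause. We determine, up to logarithms, the rate that this strong convexity allows.

The first part constructs an accelerated Sinkhorn method with error at most $12R^2/(\gamma k^2)$ after $k$ iterations, for every bounded cost. Here $\gamma$ is the regularization and $R$ is the marginal-weighted Euclidean distance to the solution. An iteration uses polylogarithmically many Sinkhorn sweeps. With restarts, the method converges globally at the accelerated linear rate without knowing the strong convexity constant.

The second part treats costs of smoothness order $p\in(0,2]$, such as $|x-y|^p$, all Lipschitz costs ($p=1$) and all semiconcave costs ($p=2$). If one marginal is comparable to a log-concave measure, accuracy $\varepsilon$ takes $\tilde O(\gamma^{-1/p})+O(\gamma^{-1/p}\ln(1/\varepsilon))$ sweeps in every dimension. The exponent $1/p$ is optimal among methods built from kernel products and entrywise operations.

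**Keywords:** alternating minimization, Sinkhorn's algorithm, acceleration, optimal transport.

## Introduction

We consider the problem
$$
\min_{u\in\mathbb R^N}\ F(u)=\gamma\int_X\ln\Big(\sum_{i=1}^N r_i\,e^{(u_i-C_i(x))/\gamma}\Big)d\nu(x)-\sum_{i=1}^N r_iu_i. \tag{1}
$$
Here $(X,\nu)$ is a probability space, $r$ is a probability vector with $N\ge2$ entries and smallest entry $r_{\min}>0$, the costs $C_i:X\to[0,1]$ are measurable, and $0<\gamma\le1$. For finite $X$, this is the two-block entropic transport dual of [1], after exact minimization over the second block and an affine change of variables.

Alternating minimization for this dual is Sinkhorn's algorithm. One of its iterations multiplies once by the kernel $e^{-C/\gamma}$ and once by its transpose. We call such a pair of products a *sweep*, and we also allow sweeps with the kernel $e^{-C/\theta}$ at other temperatures $\theta$. Complexity is measured in sweeps, and $\tilde O$ hides logarithmic factors.

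The function $F$ is constant along $\mathbf 1$, so it is not strongly convex. In [1], the accelerated alternating method of [2], which builds on [3], was found to outperform its guarantee on this problem. The proposed explanation was that the method benefits from strong convexity in the remaining directions. This raises two questions: how large is that strong convexity, and can a method that does not know it converge at the corresponding accelerated rate?

The classical linear rate of Sinkhorn's algorithm [4] is exponentially poor in $1/\gamma$. For unregularized transport with accuracy $\varepsilon$, the algorithm needs $\tilde O(\varepsilon^{-2})$ sweeps [5], the method of [2] needs $\tilde O(\sqrt N/\varepsilon)$, and [6] obtains $\tilde O(1/\varepsilon)$ passes over the cost matrix. The closest accelerated result is [7]. It gives error $O(R_\infty^2/(\gamma k^2))$, where $R_\infty$ bounds the solution in the maximum norm, after an initial phase of $\tilde O(R_\infty/\gamma)$ sweeps. The closest linear rates are in [8], which builds on [9]. For semiconcave costs and one marginal with bounded log-density, Sinkhorn's algorithm is shown there to contract by $1-\Theta(\gamma^2)$. In special cases this improves to $1-\Theta(\gamma)$, which matches its rate for Gaussians. Overrelaxation [10, 11] gives a square-root speedup near the solution. The safeguarded momentum method of [12] converges linearly from any point, and its $O(1/k^2)$ estimate assumes a bounded number of restarts per stage. In [13], acceleration is studied for unbalanced transport, where a penalty supplies strong convexity. The almost-linear-time algorithm of [14] works with the individual matrix entries and lies outside the sweep model.

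In the first part we show that, for every cost, (1) can be minimized as if $F$ were globally $(6/\gamma)$-smooth in the Euclidean norm weighted by $r$. The obstacle is that a momentum step can send to a row far more than its share of mass, which makes the local Lipschitz constant large. We remove this overload by a short annealing procedure that preserves the inequality needed for acceleration. This gives Theorem 1, and restarts give the adaptive linear rate of Theorem 2.

Next we bound the strong convexity constant for costs of order $p$. Theorem 3 gives
$$
\tilde O(\gamma^{-1/p})+O\big(\gamma^{-1/p}\ln(1/\varepsilon)\big)
$$
sweeps. For semiconcave costs this replaces the factors $\gamma^{-2}$ and $\gamma^{-1}$ of [8] by $\gamma^{-1/2}$, and it solves unregularized transport in $\tilde O(\varepsilon^{-1/2})$ sweeps. Unlike the bounds of [8], ours contain powers of $\ln(1/r_{\min})$. Finally, Theorem 4 gives a lower bound with the same exponent.

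## Removing overload by annealing

For $\theta>0$ and $u\in\mathbb R^N$, put
$$
\varphi_u^\theta(x)=\theta\ln\sum_i r_ie^{(u_i-C_i(x))/\theta},\qquad
\pi_u^\theta(i|x)=r_ie^{(u_i-C_i(x)-\varphi_u^\theta(x))/\theta}.
$$
The *load* of row $i$ and the Sinkhorn map are
$$
\ell_i^\theta(u)=\frac1{r_i}\int\pi_u^\theta(i|x)\,d\nu,\qquad
S^\theta(u)_i=u_i-\theta\ln\ell_i^\theta(u)=-\theta\ln\int e^{-(C_i+\varphi_u^\theta)/\theta}d\nu .
$$
One sweep computes all of these. We omit the superscript when $\theta=\gamma$, and write $\Pi_u$ for the joint law $\pi_u(i|x)\nu(dx)$. Further,
$$
\langle a,b\rangle_r=\sum_i r_ia_ib_i,\qquad
\operatorname{Var}_r h=\min_{c\in\mathbb R}\|h-c\mathbf 1\|_r^2,\qquad
\operatorname{osc}h=\max_i h_i-\min_i h_i,
$$
$$
H=\ln\frac1{r_{\min}},\qquad \mathcal L=\ln\frac e{\gamma r_{\min}} .
$$

The gradient of $F$ with respect to $\langle\cdot,\cdot\rangle_r$ is $\ell(u)-\mathbf 1$, and
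$$
\nabla^2F(u)[h,h]=\frac1\gamma\int\operatorname{Var}_{\pi_u(\cdot|x)}(h)\,d\nu. \tag{2}
$$
Modulo constants, $F$ is strictly convex and coercive. It therefore has a minimizer $u^*$, unique up to a constant, and we write $F^*=F(u^*)$.

The map $S^\theta$ preserves the coordinatewise order and commutes with adding constants, so it is nonexpansive in $\|\cdot\|_\infty$. The oscillation of $S(u)$ is at most the range of the costs. In particular $\operatorname{osc}S(u)\le1$ and $\operatorname{osc}u^*\le1$. We also use the elementary bounds
$$
\Big|\ln\frac{\ell_i(u')}{\ell_i(u)}\Big|\le\frac{\operatorname{osc}(u'-u)}\gamma,\qquad
(\operatorname{osc}h)^2\le\frac{2\operatorname{Var}_r h}{r_{\min}}. \tag{3}
$$

The following procedure lowers some coordinates of $z$ until no load exceeds $6$, while every lowered row keeps a load of at least $1$. Minima of vectors are taken coordinatewise.

> **Algorithm 1. Relief$(z)$**
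>
> 1. If $\ell_i(z)\le6$ for all $i$, return $z$.
> 2. Set $y^0=z$ and
> $$P=1+\Big\lceil\log_2\frac{1+\operatorname{osc}z}{\gamma}\Big\rceil,\quad m=8(H+\ln P+2),\quad M=8Pm(H+1),\quad \theta_s=2^{P-s}\gamma .$$
> 3. For $s=1,\dots,P$, obtain $y^s$ from $y^{s-1}$ by $J=\lceil(M+1)\ln(8M)\rceil$ applications of
> $$\Phi_s(y)=\min\Big\{z,\ \frac{y^{s-1}+M\big(S^{\theta_s}(y)+\theta_s\mathbf 1\big)}{M+1}\Big\}.$$
> 4. Return $\min\{z,\ y^P+\frac\gamma8\mathbf 1\}$.

Halving the temperature is the familiar $\varepsilon$-scaling heuristic [15], and slower annealing schedules are analyzed in [16, 17]. The damping in $\Phi_s$ is that of unbalanced scaling [18], whose connection with annealing appears in [16]. The idea that constant slack in the loads permits logarithmically many rounds occurs in proportional allocation [19]. Here we need to control every load through all changes of temperature, and the next lemma provides this control.

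**Lemma 1.** *Let $y,y'\in\mathbb R^N$, $\theta>0$, $b=(y'-y)/\theta$ and $0<\lambda\le1$. Then*
$$
\sum_i r_i\ell_i^{\theta}(y')e^{-\lambda b_i}\le e^{\lambda H}\sum_i r_i\ell_i^{2\theta}(y)e^{-\lambda b_i}, \tag{4}
$$
$$
\sum_i r_i\ell_i^{2\theta}(y)e^{\lambda b_i}\le e^{\lambda H}\sum_i r_i\ell_i^{\theta}(y')e^{\lambda b_i}. \tag{5}
$$

*Proof.* Fix $x$ and write $\pi_i=\pi_y^{2\theta}(i|x)=r_ie^{a_i}$, so that $a_i\le H$. Then $\pi_i'=\pi_{y'}^\theta(i|x)$ is proportional to $r_ie^{2a_i+b_i}$. The function
$$
\Gamma(s,t)=\ln\sum_i r_ie^{sa_i+tb_i}
$$
is convex, and $\Gamma(0,0)=\Gamma(1,0)=0$. Hence $\Gamma(s,0)\le0$ for $s\in[0,1]$ and $\Gamma(s,0)\ge0$ for $s\ge1$. Also $\Gamma(2,0)\le H$.

By convexity,
$$
\Gamma(2,1-\lambda)\le(1-\lambda)\Gamma(2,1)+\lambda H,\qquad
\lambda\Gamma(2,1)+\Gamma(1,-\lambda)\ge(1+\lambda)\,\Gamma\Big(\frac{1+2\lambda}{1+\lambda},0\Big)\ge0 .
$$
Therefore
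$$
\ln\sum_i\pi_i'e^{-\lambda b_i}-\ln\sum_i\pi_ie^{-\lambda b_i}=\Gamma(2,1-\lambda)-\Gamma(2,1)-\Gamma(1,-\lambda)\le\lambda H .
$$
Convexity also gives
$$
(1+\lambda)\Gamma(1,\lambda)\le\lambda\Gamma(2,1+\lambda)+\Gamma(1-\lambda,0),\qquad
(1+\lambda)\Gamma(2,1)\le\Gamma(2,1+\lambda)+\lambda\Gamma(2,0).
$$
Adding these inequalities and dividing by $1+\lambda$, we get
$$
\ln\sum_i\pi_ie^{\lambda b_i}-\ln\sum_i\pi_i'e^{\lambda b_i}=\Gamma(1,\lambda)+\Gamma(2,1)-\Gamma(2,1+\lambda)\le\lambda H .
$$
Exponentiate the two conclusions and integrate over $x$. ∎

**Lemma 2.** *The output $y$ of Algorithm 1 satisfies $y\le z$, and*
$$
\ell_i(y)\le6\ \text{ for all } i,\qquad \ell_i(y)\ge1\ \text{ whenever } y_i<z_i. \tag{6}
$$
*The algorithm uses at most $1+PJ$ sweeps.*

*Proof.* The count is immediate, as is the case in which step 1 returns. Otherwise, $\Phi_s$ is a contraction in $\|\cdot\|_\infty$ with factor $M/(M+1)$. Let $\hat y^s\le z$ be its fixed point, and put $\hat y^0=z$. Define
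$$
q_i^s=\ell_i^{\theta_s}(\hat y^s)/e,\qquad I_s=\{i:\hat y_i^s<z_i\},
$$
$$
U_s=\sum_i r_i(q_i^s)^{m+1},\qquad V_s=\sum_{i\in I_s}r_i(q_i^s)^{-(m-1)} .
$$
The quantity $U_s$ controls large loads, and $V_s$ controls small loads among the lowered rows. Set
$$
\lambda=\frac mM,\qquad \sigma=\frac1{4M},\qquad B=e^{1/(8P)},\qquad R_s=B^{(m+1)s}\big(1+s(m+2)\big).
$$
Then $B=e^{\lambda(H+1)}\ge e^{\lambda H+2m\sigma}$. The choice of $m$ gives, for $s\le P$,
$$
H+\ln R_s\le\frac m8-2+\frac{m+1}8+\ln(m+3)\le\frac{m-1}2. \tag{7}
$$

We prove by induction that
$$
U_s\le R_s,\qquad V_s\le R_s,\qquad \|y^s-\hat y^s\|_\infty\le\theta_s/8. \tag{8}
$$
Since $\theta_0\ge1+\operatorname{osc}z$, we have $q_i^0\le1$. Also $I_0$ is empty, so (8) holds for $s=0$.

Assume (8) for $s-1$, and let $\eta=(\hat y^s-\hat y^{s-1})/(M\theta_s)$. The fixed point equation says that $M\theta_s\ln q_i^s\le y_i^{s-1}-\hat y_i^s$, with equality on $I_s$. Since $\|y^{s-1}-\hat y^{s-1}\|_\infty\le\sigma M\theta_s$, it follows that
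$$
\ln q_i^s\le-\eta_i+\sigma\ \text{ for all } i,\qquad \ln q_i^s\ge-\eta_i-\sigma\ \text{ for } i\in I_s. \tag{9}
$$
We apply Lemma 1 with $y=\hat y^{s-1}$, $y'=\hat y^s$ and $\theta=\theta_s$, so that $\lambda b=m\eta$. Note that $\sum_i r_iq_i^s=1/e\le1$ for every $s$.

*Large loads.* Let $D^-=\{i:\eta_i<0\}$ and $U'=\sum_{D^-}r_i(q_i^s)^{m+1}$. A coordinate that has decreased lies below $z_i$, so $D^-\subset I_s$. By (4) and (9),
$$
U'\le B\sum_{D^-}r_iq_i^{s-1}(q_i^s)^m+B\le\frac{B^{m+1}U_{s-1}}{m+1}+\frac m{m+1}U'+B,
$$
where the last step is Young's inequality. Thus $U'\le B^{m+1}U_{s-1}+(m+1)B$. Outside $D^-$, (9) gives $(q_i^s)^{m+1}\le B$. Hence
$$
U_s\le B^{m+1}(U_{s-1}+m+2)\le R_s .
$$

*Small loads.* Let $D^+=\{i:\eta_i>0\}$ and $V'=\sum_{D^+}r_ie^{(m-1)\eta_i}$. A coordinate that has increased was below $z_i$, so $D^+\subset I_{s-1}$. By (5) and (9),
$$
\sum_{D^+}r_iq_i^{s-1}e^{m\eta_i}\le B(V'+1).
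$$
Young's inequality gives
$$
Be^{(m-1)\eta_i}\le\frac{m-1}m\,q_i^{s-1}e^{m\eta_i}+\frac{B^m}m\,(q_i^{s-1})^{-(m-1)} .
$$
Summing over $D^+$ with weights $r_i$ and rearranging, we obtain $V'\le B^{m-1}V_{s-1}+m-1$. By the second part of (9),
$$
V_s\le B(V'+1)\le B^m(V_{s-1}+m)\le R_s .
$$

*Accuracy of the inner loop.* We have shown that $U_s$, $V_s$ and $V'$ are at most $R_s$. Bounding each summand by the whole sum and using (7), we get
$$
q_i^s\le e^{1/2}\ \text{ for all } i,\qquad q_i^s\ge e^{-1/2}\ \text{ for } i\in I_s, \tag{10}
$$
and $\eta_i\le1/2$ for all $i$. On $D^-$, (9) and (10) give $\eta_i\ge-1/2-\sigma$. Therefore
$$
\|\hat y^s-y^{s-1}\|_\infty\le M\theta_s(1/2+2\sigma)\le M\theta_s .
$$
After $J$ contractions the error is at most $M\theta_se^{-J/(M+1)}\le\theta_s/8$. This completes the induction.

The output satisfies $\hat y^P\le y\le\hat y^P+\frac\gamma4\mathbf 1$. By (3) and (10), $\ell_i(y)\le e^{7/4}<6$. If $y_i<z_i$, then $i\in I_P$, and so $\ell_i(y)\ge e^{1/4}>1$. ∎

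## Accelerated alternating minimization

In [1–3], a line search supplies the sign condition on the gradient that acceleration requires. Here Algorithm 1 supplies the sign condition. It also guarantees that exact block minimization decreases $F$ as much as a gradient step would with Lipschitz constant $6/\gamma$.

> **Algorithm 2. Accelerated Sinkhorn with relief**
>
> Input: $u^0$ with $\operatorname{osc}u^0\le1$. Set $v^0=u^0$. For $k=0,1,\dots$:
>
> 1. $z^k=(ku^k+2v^k)/(k+2)$.
> 2. $y^k=\mathrm{Relief}(z^k)$.
> 3. $u^{k+1}=S(y^k)$.
> 4. $v^{k+1}=v^k-\frac{\gamma(k+1)}{12}\big(\ell(y^k)-\mathbf 1\big)$.

**Lemma 3.** *For every $y$,*
$$
F(y)-F(S(y))\ge-\gamma\sum_i r_i\ln\ell_i(y). \tag{11}
$$
*If all loads of $y$ are at most $6$, the right side is at least $\frac\gamma{12}\|\ell(y)-\mathbf 1\|_r^2$.*

*Proof.* By Jensen's inequality,
$$
\int(\varphi_{S(y)}-\varphi_y)\,d\nu=\gamma\int\ln\sum_i\frac{\pi_y(i|x)}{\ell_i(y)}\,d\nu\le\gamma\ln\sum_i r_i=0,
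$$
which gives (11). Since $\sum_i r_i\ell_i=1$, its right side equals $\gamma\sum_i r_i(\ell_i-1-\ln\ell_i)$. For $0<t\le6$ we have $t-1-\ln t=\int_1^t\frac{s-1}s\,ds\ge(t-1)^2/12$. ∎

**Theorem 1.** *For every instance of (1), every $w\in\mathbb R^N$ and every $k\ge1$, Algorithm 2 satisfies*
$$
F(u^k)-F(w)\le\frac{12\operatorname{Var}_r(w-u^0)}{\gamma\,k(k+1)},\qquad
\operatorname{Var}_r(v^k-u^*)\le\operatorname{Var}_r(u^0-u^*). \tag{12}
$$
*Each iteration uses $O(\mathcal L^5)$ sweeps.*

*Proof.* Put $a_k=\gamma k/12$, $A_k=\gamma k(k+1)/24$ and $g=\ell(y^k)-\mathbf 1$. Then
$$
A_{k+1}=A_k+a_{k+1},\qquad A_{k+1}z^k=A_ku^k+a_{k+1}v^k .
$$
By Lemma 2, $z^k-y^k$ is nonnegative, and $g_i\ge0$ wherever it is positive. Hence $\langle g,y^k-z^k\rangle_r\le0$. Together with convexity at $y^k$, this gives
$$
\begin{aligned}
A_{k+1}F(y^k)-A_kF(u^k)-a_{k+1}F(w)
&\le\langle g,\ A_{k+1}y^k-A_ku^k-a_{k+1}w\rangle_r\\
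&\le a_{k+1}\langle g,v^k-w\rangle_r\\
&=\tfrac12\|v^k-w\|_r^2-\tfrac12\|v^{k+1}-w\|_r^2+\tfrac12a_{k+1}^2\|g\|_r^2 .
\end{aligned}
$$
Since $a_{k+1}^2/2\le\gamma A_{k+1}/12$, Lemma 3 bounds the last term by $A_{k+1}(F(y^k)-F(u^{k+1}))$. Summing over iterations,
$$
A_k\big(F(u^k)-F(w)\big)+\tfrac12\|v^k-w\|_r^2\le\tfrac12\|u^0-w\|_r^2 .
$$
Adding a constant to $w$ does not change $F(w)$, so we may assume that $u^0-w$ has $r$-mean zero. This proves the first inequality of (12), and the choice $w=u^*$ proves the second.

Finally, $\operatorname{osc}(u^0-u^*)\le2$, so $\operatorname{Var}_r(u^0-u^*)\le1$. By (3), (12) and $\operatorname{osc}u^k\le1$, we have $\operatorname{osc}z^k\le1+\sqrt{2/r_{\min}}$. Thus $P,m=O(\mathcal L)$ and $M=O(\mathcal L^3)$, which gives $PJ=O(\mathcal L^5)$. ∎

## Adaptivity to strong convexity

We measure strong convexity transverse to $\mathbf 1$ by the largest $\mu$ such that
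$$
F(u)-F^*\ge\frac\mu2\operatorname{Var}_r(u-u^*)\quad\text{whenever }\operatorname{osc}u\le1, \tag{13}
$$
and put $\kappa=1/(\gamma\mu)$. By (2) and compactness, $\mu>0$ for every instance. Since $\nabla^2F(u^*)[h,h]\le\gamma^{-1}\operatorname{Var}_r h$, we have $\kappa\ge1$.

The norm in (13) is the same as in Theorem 1, so restarts apply. We choose their length by comparing successive decreases of $F$, in the spirit of [20].

> **Algorithm 3. Adaptive restarts**
>
> Set $w=0$, $n=1$ and $\delta_{\rm old}=\infty$. Repeat the following epoch:
>
> 1. Run $n$ iterations of Algorithm 2 from $w$, with output $w'$. Set $\delta=F(w)-F(w')$, then $w=w'$.
> 2. If $\delta>\delta_{\rm old}/2$, set $n=2n$ and $\delta_{\rm old}=\infty$. Otherwise set $\delta_{\rm old}=\delta$.

**Theorem 2.** *For every instance of (1) and $0<\varepsilon\le1$, Algorithm 3 reaches $F(w)-F^*\le\varepsilon$ within $40\sqrt\kappa\,\log_2(384\kappa/\varepsilon)$ iterations of Algorithm 2. The total number of sweeps is*
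$$
O\Big(\sqrt\kappa\,\Big[\mathcal L^5(\mathcal L+\ln\kappa)+\ln\frac1\varepsilon\Big]\Big),
$$
*with an absolute implied constant.*

*Proof.* Every epoch starts from a point with $\operatorname{osc}w\le1$. Let $\Delta=F(w)-F^*$. Apply (12) with the comparison point $w+t(u^*-w)$, where $t\in[0,1]$. Convexity and (13) give
$$
\delta\ge\Big(t-\frac{24\kappa t^2}{n^2}\Big)\Delta .
$$
The choice $t=1/(48\kappa)$ shows that $\delta\ge\Delta/(96\kappa)$ for every $n$. In particular, the gap never increases between epochs. By convexity, its initial value is at most $\langle\mathbf 1-\ell(0),u^*\rangle_r\le\operatorname{osc}u^*\le1$.

If $n\ge10\sqrt\kappa$, the choice $t=1$ gives $\delta\ge3\Delta/4$. The next decrease is then at most $\Delta/4\le\delta/3$, so such a length is never doubled. Thus $n<20\sqrt\kappa$ throughout, and the distinct lengths sum to less than $40\sqrt\kappa$.

Number the epochs of one fixed length by $j=0,1,\dots$. Unless epoch $j$ ends in a doubling, its decrease is at most $2^{-j}$. An epoch that starts with $\Delta>\varepsilon$ has decrease greater than $\varepsilon/(96\kappa)$. There are therefore at most $\log_2(96\kappa/\varepsilon)+2$ such epochs of each length. This proves the iteration bound.

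Now let $\varepsilon_0=\gamma r_{\min}/(4\kappa)$, and consider an epoch that starts with $\Delta\le\varepsilon_0$. By (12), $F(u^k)\le F(w)$ throughout the epoch. By (12) and (13), both $u^k-u^*$ and $v^k-u^*$ have variance at most $2\Delta/\mu$, and hence so does $z^k-u^*$. Then (3) gives $\operatorname{osc}(z^k-u^*)\le\gamma$ and $\ell_i(z^k)\le e$, so Algorithm 1 returns at its first step.

Consequently only $O(\sqrt\kappa\ln(\kappa/\varepsilon_0))$ iterations use annealing. Every other iteration costs $O(1)$ sweeps. ∎

## Strong convexity of the transport problem

Theorems 1 and 2 require no structure. To bound $\kappa$, we use the following assumption, with parameters $p\in(0,2]$ and $K,G\ge1$.

**Assumption A.** The set $X\subset\mathbb R^d$ is open and convex, with diameter at most $1$. There is a probability measure $\nu_0$ with a log-concave density on $X$ such that $K^{-1}\le d\nu/d\nu_0\le K$. For each $i$ and $x\in X$ there is $\xi_{i,x}\in\mathbb R^d$ such that
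$$
C_i(x')\le C_i(x)+\langle\xi_{i,x},x'-x\rangle+G|x'-x|^p+\gamma\quad\text{for all }x'\in X. \tag{14}
$$

Condition (14) holds even without its last term for $p$-Hölder costs when $p\le1$, for costs with $(p-1)$-Hölder gradients when $p>1$, and for semiconcave costs when $p=2$. In particular, it holds for $C_i(x)=|x-y_i|^p$. The weights $r$ are arbitrary, and different costs $C_i$ need not be related.

The last term of (14) admits fully discrete problems. Suppose the costs satisfy (14) without that term, and that rounding $x$ to a finite grid changes each cost by at most $\gamma/2$. Then the rounded costs satisfy (14), and problem (1) for these costs is exactly the discrete problem on the grid.

We use Prékopa's theorem [21]: if $f(t,x)$ is log-concave on $\mathbb R\times\mathbb R^d$, then $t\mapsto\int f(t,x)\,dx$ is log-concave. Its use to bound the Hessian of the entropic dual is due to Delalande [9], following [22], and was extended to semiconcave costs in [8]. The next lemma adapts that argument to (14).

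**Lemma 4.** *Under Assumption A, put $\Xi=\gamma(G/\gamma)^{2/p}\ge1$ and $Q=5e^6K^2\Xi$. For all $u,h\in\mathbb R^N$,*
$$
\operatorname{Var}_\nu\Big(\sum_i h_i\pi_u(i|\cdot)\Big)\le Q\,\nabla^2F(u)[h,h].
$$

*Proof.* Considering separately $t\le(\gamma/G)^{1/p}$ and $t\ge(\gamma/G)^{1/p}$ shows that $Gt^p\le\gamma+\Xi t^2$ for $t\ge0$. Hence
$$
\tilde C_i(x')=\inf_{x\in X}\big\{C_i(x)+\langle\xi_{i,x},x'-x\rangle+\Xi|x'-x|^2\big\}
$$
satisfies $C_i-2\gamma\le\tilde C_i\le C_i$. Place the origin in $X$. The function $b_i(x)=\Xi|x|^2-\tilde C_i(x)$ is a supremum of affine functions, and it takes values in $[-1,\Xi+2]$. Consequently
$$
\tilde\varphi_t(x)=\gamma\ln\sum_i r_ie^{(u_i+th_i+b_i(x))/\gamma}
$$
is jointly convex in $(t,x)$, and its oscillation in $x$ is at most $T=4\Xi$.

Let $\tilde\pi(i|x)$ be proportional to $r_ie^{(u_i+b_i(x))/\gamma}$, and let $\nu_1$ be the probability measure proportional to $e^{-\tilde\varphi_0/T}\nu_0$. By Prékopa's theorem, $\ln\int e^{-\tilde\varphi_t/T}d\nu_0$ is concave in $t$. Its second derivative at $t=0$ is nonpositive, which means that
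$$
\operatorname{Var}_{\nu_1}\Big(\sum_i h_i\tilde\pi(i|\cdot)\Big)\le\frac T\gamma\int\operatorname{Var}_{\tilde\pi(\cdot|x)}(h)\,d\nu_1 .
$$
For the joint law $\tilde\Pi=\tilde\pi(i|x)\nu_1(dx)$, the law of total variance now gives
$$
\inf_{c\in\mathbb R}\int(h_i-c)^2d\tilde\Pi\le\Big(1+\frac T\gamma\Big)\inf_{\chi:X\to\mathbb R}\int(h_i-\chi(x))^2d\tilde\Pi .
$$

The ratios $\pi_u/\tilde\pi$, $d\nu/d\nu_0$ and $d\nu_0/d\nu_1$ lie within factors $e^2$, $K$ and $e$ of $1$, respectively. The last inequality therefore holds for $\Pi_u$ with an extra factor $e^6K^2$. By (2),
$$
\operatorname{Var}_{\Pi_u}(h)\le e^6K^2(\gamma+T)\nabla^2F(u)[h,h]\le Q\,\nabla^2F(u)[h,h].
$$
Taking the conditional expectation given $x$ does not increase the variance. ∎

The variance in Lemma 4 is taken under $\nu$, which does not depend on $u$. We can therefore integrate the inequality along a segment, however much the row marginal changes along it.

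**Lemma 5.** *Under Assumption A, $\sqrt\kappa\le101\,K(G/\gamma)^{1/p}$.*

*Proof.* Let $\operatorname{osc}u\le1$ and $\Delta=F(u)-F^*$. Put $h=(u-u^*)/2$, $u_t=u^*+th$ and $f(t)=F(u_t)$. Since $f'(0)=0$,
$$
\Delta=\int_0^2(2-t)f''(t)\,dt\ge\int_0^1f''(t)\,dt .
$$
Consider the function
$$
\chi=\varphi_{u_1}-\varphi_{u_0}=\int_0^1\sum_i h_i\pi_{u_t}(i|\cdot)\,dt .
$$
Convexity of the variance and Lemma 4 give $\operatorname{Var}_\nu\chi\le Q\Delta$.

Let $Z=h_i-\chi(x)$, with $(i,x)$ distributed according to $\Pi_{u^*}$, whose marginals are $r$ and $\nu$. Then
$$
|Z|\le\operatorname{osc}h\le1,\qquad \mathbb E\,e^{Z/\gamma}=1,\qquad -\mathbb EZ=f(1)-f(0)\le\Delta .
$$
The inequality $e^s-1-s\ge s^2/(2+2|s|)$ yields
$$
\Delta\ge\gamma\,\mathbb E\big(e^{Z/\gamma}-1-Z/\gamma\big)\ge\frac{\mathbb EZ^2}{2(\gamma+1)}\ge\frac{\mathbb EZ^2}4 .
$$
Since $h_i=\chi(x)+Z$, we obtain
$$
\operatorname{Var}_r(u-u^*)=4\operatorname{Var}_r h\le8\operatorname{Var}_\nu\chi+8\,\mathbb EZ^2\le(8Q+32)\Delta\le10Q\Delta .
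$$
Thus $\kappa\le5Q/\gamma=25e^6K^2(G/\gamma)^{2/p}$, and $5e^3<101$. ∎

**Theorem 3.** *Under Assumption A, Algorithm 3 reaches $F(w)-F^*\le\varepsilon$ in*
$$
O\Big(K\Big(\frac G\gamma\Big)^{1/p}\Big[\Lambda^6+\ln\frac1\varepsilon\Big]\Big)
$$
*sweeps, where $\Lambda=\mathcal L+\ln K+\frac1p\ln\frac G\gamma$. The implied constant is absolute, and the algorithm does not use $p$, $K$, $G$ or $d$.*

*Proof.* Substitute Lemma 5 into Theorem 2. ∎

**Corollary.** *Let $0<\varepsilon\le1$, and suppose that Assumption A holds for $\gamma=\varepsilon/(2H)$. Then a plan with marginals exactly $r$ and $\nu$, whose unregularized cost is within $\varepsilon$ of optimal, can be found in $\tilde O(K(G/\varepsilon)^{1/p})$ sweeps.*

*Proof.* Find $w$ with $F(w)-F^*\le\gamma\varepsilon^2/8$, and let $\rho$ be the row marginal of $\Pi_w$. By (11) and Pinsker's inequality, $\|\rho-r\|_1\le\varepsilon/2$.

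Among plans $\Pi$ with marginals $\rho$ and $\nu$, the quantity $\int C\,d\Pi+\gamma\,\mathrm{KL}(\Pi\|r\otimes\nu)$ differs from $\gamma\,\mathrm{KL}(\Pi\|\Pi_w)$ by a constant, so $\Pi_w$ minimizes it. Since $0\le\mathrm{KL}(\Pi\|r\otimes\nu)\le H$, the cost of $\Pi_w$ is within $\gamma H=\varepsilon/2$ of optimal for these marginals.

Now round as in [23], by relabeling the rows according to a maximal coupling of $\rho$ and $r$. This changes the cost by at most $\|\rho-r\|_1/2$. The reverse relabeling shows that the optimal cost for $\rho$ exceeds that for $r$ by at most the same amount. The total error is at most $\varepsilon$. ∎

## Lower complexity bound

A *scaling method* stores vectors in $\mathbb R^N$ and functions on $X$, starting from $r$ and the constants. It may perform two kinds of operation.

- At no cost, it may apply any function of several real variables entrywise to stored vectors, or pointwise to stored functions.
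- At the cost of one kernel product, it may form $x\mapsto\sum_i e^{-C_i(x)/\theta}a_i$ from a stored vector $a$, or $i\mapsto\int e^{-C_i/\theta}b\,d\nu$ from a stored integrable function $b$.

All functions, scalars and temperatures may be chosen with full knowledge of the instance, so line searches and inner products are free. Started from zero, Algorithm 3 is a scaling method. So are the methods compared in [1], overrelaxed and annealed Sinkhorn iterations, Anderson acceleration, L-BFGS, and Newton's method with conjugate gradient solves.

The proof below uses the classical argument that information travels along a chain at bounded speed [24]. Truncating the cost keeps this speed bounded at every temperature.

**Theorem 4.** *For every $p\in(0,2]$ there is $c_p>0$ with the following property. For all sufficiently small $\gamma$, there is an instance satisfying Assumption A with $d=K=G=1$ and $r_{\min}\ge\gamma^{1/p}/4$, on which every vector $u$ produced by a scaling method with at most*
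$$
c_p\big(\gamma\ln(1/\gamma)\big)^{-1/p}
$$
*kernel products satisfies $F(u)-F^*>\gamma^{2+3/p}$.*

*Proof. The costs.* Put $L=(2+3/p)\ln(1/\gamma)$, and let $N$ be the largest multiple of $8$ with $4\gamma LN^p\le1$. Then $N\le\gamma^{-1/p}$. Let $\nu$ be uniform on $X=(0,1)$, write $t=Nx$, and let $|t|_N$ be the distance from $t$ to $N\mathbb Z$. Define
$$
C_i(x)=\gamma L\,\beta(|t-i|_N),\qquad \beta(s)=\min\{1,(s-1)_+^2\}.
$$
The function $t\mapsto\beta(|t-i|_N)$ is $2$-Lipschitz, takes values in $[0,1]$, and is a minimum of functions with $2$-Lipschitz derivatives. For $p\le1$, its increment over a step $\tau$ is at most $\min\{1,2|\tau|\}\le4|\tau|^p$. For $p>1$, it exceeds the tangent of an active branch by at most $\min\{\tau^2,4|\tau|\}\le4|\tau|^p$. Thus (14) holds with $G=1$.

At every temperature the kernel is a constant plus a local part:
$$
e^{-C_i(x)/\theta}=e^{-\gamma L/\theta}+k_\theta(|t-i|_N),\qquad k_\theta(s)=0\ \text{ for } s\ge2. \tag{15}
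$$

*The marginal.* Let $\omega_i=\exp(|i|_N/N)\in[1,2]$, and define
$$
\bar\pi(i|x)=\frac{\omega_ik_\gamma(|t-i|_N)}{\sum_j\omega_jk_\gamma(|t-j|_N)},\qquad r_i=\int\bar\pi(i|x)\,dx .
$$
The denominator has at most four nonzero terms. On $[0,1]$, the function $k_\gamma$ equals its maximum $1-e^{-L}\ge1/2$. Hence $\bar\pi(i|x)\ge1/8$ when $|t-i|_N\le1$, which gives $r_i\ge1/(4N)$. Since $\omega_i$ is a geometric sequence for $1\le i\le N/2$, translation invariance shows that $r_i$ is constant for $4\le i\le N/2-4$.

*The solution.* Put $\bar u_i=\gamma\ln(\omega_i/r_i)$. For small $\gamma$ we have $\operatorname{osc}\bar u\le1$. By (15), $\pi_{\bar u}(\cdot|x)$ is a mixture of $\bar\pi(\cdot|x)$ and another distribution whose weight is at most $4Ne^{-L}$. Therefore $\sum_i r_i|\ell_i(\bar u)-1|\le8Ne^{-L}$. Since $\operatorname{osc}(\bar u-u^*)\le2$, convexity gives $F(\bar u)-F^*\le8Ne^{-L}$.

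Lemma 5 gives $\mu\ge101^{-2}\gamma^{2/p-1}$. By (13),
$$
\operatorname{Var}_r(\bar u-u^*)\le16Ne^{-L}/\mu=O(\gamma^3). \tag{16}
$$

*The iterates.* Call a vector *flat* on an interval if it is constant on the integers of that interval. Call a function flat on the interval if it takes equal values at any two points $t,t'$ of it with $t-t'\in\mathbb Z$. Initially all stored objects are flat on $[4,N/2-4]$. Free operations preserve flatness. By (15), a kernel product preserves it after the interval is shortened by $2$ at each end.

After at most $N/16-2$ products, every stored vector $u$ is therefore constant on $[N/8,3N/8]$. On the same interval, $\bar u$ is affine with slope $\gamma/N$. Hence
$$
\operatorname{Var}_r(u-\bar u)\ge\frac1{4N}\cdot\frac{\gamma^2}{N^2}\cdot\frac{(N/4)^3}{12}=\frac{\gamma^2}{3072}.
$$
By (16), $\operatorname{Var}_r(u-u^*)\ge\gamma^2/4000$ for small $\gamma$.

If $\operatorname{osc}u\le1$, then (13) gives $F(u)-F^*=\Omega(\gamma^{1+2/p})$. Otherwise, since $\operatorname{osc}u^*\le\gamma L\le1/4$, the segment from $u^*$ to $u$ contains a point $u'$ with $\operatorname{osc}u'=1$ and $\operatorname{osc}(u'-u^*)\ge3/4$. Convexity, (3) and (13) then give
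$$
F(u)-F^*\ge F(u')-F^*=\Omega(\mu r_{\min})=\Omega(\gamma^{3/p-1}).
$$
Both bounds exceed $\gamma^{2+3/p}$ for small $\gamma$. Finally, $N/16-2\ge c_p(\gamma\ln(1/\gamma))^{-1/p}$ for a suitable $c_p>0$. ∎

Theorem 3 reaches the accuracy $\gamma^{2+3/p}$ on this instance in $\tilde O(\gamma^{-1/p})$ sweeps. Thus, for scaling methods, neither the exponent $1/p$ in Theorem 3 nor the exponent of $\kappa$ in Theorem 2 can be reduced.

## Conclusion

The strong convexity proposed in [1] as an explanation can be exploited globally, at the accelerated rate, and without knowing its constant. This holds for every bounded cost. Under Assumption A with fixed $p$, $K$ and $G$, the worst-case complexity of solving (1) to high polynomial accuracy by scaling methods is $\tilde\Theta(\gamma^{-1/p})$ sweeps. One algorithm attains this for every $p\in(0,2]$ and in every dimension.

These results concern the method with the relief step and restarts. We do not claim the same rate for the unmodified Alternating AGM of [1]. The lower bound does not cover algorithms that read the geometry or the individual matrix entries. The logarithmic factors have not been optimized, and we have not tested the method numerically. Lemma 1 uses the two-marginal structure, and its extension to barycenters and multimarginal transport remains open.
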